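# Principal Component Analysis with Contaminated Data: The Exact Optimum in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fraction $\lambda$ of a data set is arbitrary, and the rest is Gaussian with unknown covariance. We ask what share of the variance of the first principal component a single output direction can be guaranteed to express. The answer is exactly $(1-\lambda)^2$, for every $0<\lambda<1$. It can be reached to any fixed accuracy in polynomial time from polynomially many samples. For a low-rank signal in white noise, a number of samples proportional to the dimension suffices. The best earlier guarantees require small $\lambda$ and determine the loss only up to a constant or logarithmic factor.

**Index Terms:** Principal Component Analysis, Outliers, Expressed Variance, Minimax Estimation, Projection Pursuit

## I. Introduction

Xu, Caramanis and Mannor [1] evaluate a robust PCA algorithm by its *expressed variance*: the variance that its output captures, divided by the most that could be captured. They prove a lower bound on this ratio for their algorithm HR-PCA at each contamination level $\lambda$. The resulting curve falls from one at $\lambda=0$ to zero at $\lambda=1/2$.

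What is the best possible curve, and can an efficient algorithm reach it? Later work has studied its order of magnitude near $\lambda=0$. To our knowledge, the curve itself has not been determined.

It need not vanish at $1/2$. A majority of outliers can imitate several authentic populations, so that the true component cannot be identified. A single direction may nevertheless express part of the variance of every one of them.

### The Main Result

For Gaussian samples with arbitrary covariance, the optimal curve is $(1-\lambda)^2$. We prove three things.

- No estimator can guarantee more with probability tending to one.
- For fixed $\lambda$ and $\delta$, a polynomial-time algorithm guarantees $(1-\delta)(1-\lambda)^2$ from polynomially many samples.
- In the model of [1] with a Gaussian signal, a second algorithm does so from linearly many samples.

Both algorithms seek a direction along which the *geometric mean* of the absolute projections is large. An averaging identity shows that maximizers of this objective have the optimal guarantee. The objective is non-convex, and most of the paper concerns how to optimize it well enough.

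### Organization and Notation

Section II reviews earlier work. Section III gives the model, the general algorithm and its guarantees. Section IV treats linearly many samples. The proofs are in Section V, with routine details in the appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_U$ for the projection onto $U$. The letter $G$ denotes a standard normal variable. For weights $\omega\in[0,1]^n$ on the data, $E_\omega f=\frac1n\sum_i\omega_if(y_i)$, and $E_\omega1$ is their *mass*. The average over the authentic samples is $\hat E$. Running times refer to real arithmetic, with eigendecomposition and convex feasibility as polynomial-time primitives.

## II. Relation to Past Work

*Filtering.* The asymptotic bound of [1, Theorem 2] is at most $(1-\sqrt{\lambda/(1-\lambda)})^2$ for $\lambda<1/2$, because its tail weight function satisfies $\mathcal V(x)\le x$ on $[0,1]$. Jambulapati, Li and Tian [2] obtain $1-O(\lambda\log(1/\lambda))$ for arbitrary covariance and small $\lambda$. This was extended to nearly linear time in [3] and to several components in [4]. These three papers allow sub-Gaussian samples and an adversary who also deletes points, which we do not.

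*Optimal order.* For Gaussians, a loss of $O(\lambda)$ follows from matrix depth [5], for which no efficient algorithm is known. It also follows from [6], in time quasi-polynomial in $1/\lambda$. For one spike of known, moderate strength, [7] attains the optimal order of the angular error in polynomial time. These results concern small $\lambda$ and leave the constant undetermined.

*A majority of outliers.* List decoding [8], [9] handles $\lambda>1/2$ by returning several answers. We return one.

*Sources of the techniques.* Our objective is a projection pursuit index in the sense of Li and Chen [10]. Maximizing a product of linear forms is a known device for plank problems [11], [12]. A squared fraction also appears, for a related reason, in Lorentz's theorem on incomplete polynomials [13]. We use deterministic down-weighting as in [14], with scores adapted from the subspace filters of [6] and [15]. Dimension reduction through Hermite moment tensors appears in [16]. Our final search uses Bienstock's algorithm [17], which builds on work of Barvinok.

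## III. Log-PCA: The Algorithm

### A. Problem Setup

- The authentic samples $z_1,\dots,z_t\in\mathbb R^m$ are independent with law $N(0,\Sigma)$, where $\Sigma\ne0$ is unknown.
- An adversary sees them and adds $n-t$ arbitrary points. We put $\lambda=(n-t)/n$ and $\alpha=1-\lambda$.
- We observe all the points, $y_1,\dots,y_n$, in random order.

Let $\Lambda=\|\Sigma\|$ and $\sigma(u)=(u^\top\Sigma u)^{1/2}$. The expressed variance of a unit vector $w$ is
$$\mathrm{E.V.}(w)=\sigma(w)^2/\Lambda .$$
This is the form of the criterion used in [2]–[4]. In [1], $\Sigma=AA^\top+I$ and only the signal part is counted. Remark 3 converts between the two.

### B. Key Idea and Main Algorithm

For a measure $\nu$ on $\mathbb R^m$ of mass $|\nu|\le1$, define
$$F_\nu(u)=\int\log\frac{|u^\top y|}{\|u\|}\,d\nu(y).$$
Our measures are finite combinations of point masses and Gaussians, so $F_\nu$ takes values in $[-\infty,\infty)$.

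For a symmetric matrix $\Gamma$, define symmetric Hermite tensors $\psi_l^\Gamma(y)$ by
$$\exp\left(u^\top y-\tfrac12u^\top\Gamma u\right)=\sum_{l\ge0}\frac{\langle\psi^\Gamma_l(y),u^{\otimes l}\rangle}{l!}.$$
The constants $R,\eta,k,\epsilon_2$ below depend only on $\lambda$ and the accuracy $\delta$. They are chosen in Section V. Put $b_l=2\sqrt{l!}\,(1+\sqrt R)^l$.

> **Algorithm 1: Log-PCA**
>
> **Input:** $y_1,\dots,y_n$, $\lambda$, $\delta$. **Output:** a unit vector.
>
> 1. For each scale $s=2^j\|y_i\|^2$ with $y_i\ne0$ and integer $|j|\le\log_2(16m)$, apply Lemma 6 to $y_1y_1^\top/s,\dots,y_ny_n^\top/s$. Form a pair $(s,\Gamma)$ for each returned matrix with $\|\Gamma\|\le R+1$.
> 2. Give each point capacity $c_i=1$. Process the pairs in increasing order of $s$. For the current pair, as long as some $0\le\omega\le c$ satisfies
> $$E_\omega1=\eta,\qquad \|E_\omega\psi_l^\Gamma(y/\sqrt s)\|_F\le b_l\quad(1\le l\le k),$$
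> record the *piece* $(\omega,s,\Gamma)$ and replace $c$ by $c-\omega$.
> 3. Denote the pieces by $(\omega_j,s_j,\Gamma_j)$, and put
> $$\nu=\frac1n\sum_{j,i}\omega_{ji}\,N(y_i,\eta s_jI),\qquad T_{jl}=E_{\omega_j}\psi_l^{\Gamma_j}(y/\sqrt{s_j}).$$
> 4. View each $T_{jl}$, $1\le l\le k$, as an $m\times m^{l-1}$ matrix. Let $W$ be spanned by all their left singular vectors with singular value above $\epsilon_2$. The *signature* of a unit vector $w$ consists of $P_Ww$ and the numbers $w^\top\Gamma_jw$.
> 5. Find unit vectors whose signatures form an $\epsilon_2$-net of all signatures. Output the one with the largest $F_\nu$.

#### Intuition on Why the Algorithm Works

There is a random move from $w$ toward the true component, with a small parameter $q$, that has two properties. Any point, wherever it lies, loses at most $q$ in expected logarithmic projection. An authentic point gains about $q(\sqrt\Lambda/\sigma(w)-1)$ on average. At a maximizer the total change cannot be positive, so $\alpha\sqrt\Lambda/\sigma(w)\le1$.

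To make maximization tractable, the algorithm keeps only pieces of the data with bounded Hermite moments. These cover nearly all authentic samples. They may contain many outliers too, which the preceding argument tolerates. On the retained data, the objective is nearly determined by a bounded number of linear and quadratic forms.

**Theorem 1 (Finite Sample Performance of the Exact Maximizer).** *There are universal constants $c_0,C$ with the following property. Let $0<\gamma<1$ and $\Delta=c_0\sqrt{(m+\log(1/\gamma))/t}\le1/e$. With probability at least $1-\gamma$, every unit vector $w$ maximizing $\sum_{y_i\ne0}\log|w^\top y_i|$ satisfies*
$$\mathrm{E.V.}(w)\ge(1-\lambda)^2\left[1-C\big(\Delta\log(1/\Delta)\big)^{2/3}\right].$$

**Theorem 2 (Performance in Polynomial Time).** *For all $\lambda,\delta\in(0,1)$ there is $C=C(\lambda,\delta)$ such that, if $n\ge Cm^C$, Algorithm 1 runs in time $Cn^C$ and, with probability at least $1-\delta$, its output satisfies*
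$$\mathrm{E.V.}(w)\ge(1-\delta)(1-\lambda)^2 .$$

**Theorem 3 (Converse).** *Let $m\ge2$ and $\lambda,\delta\in(0,1)$. For every estimator, possibly randomized, there are a covariance $\Sigma=aa^\top+I$ and an adversary for which*
$$\Pr\left\{\mathrm{E.V.}(w)\le(1-\lambda)^2+\delta\right\}\ge\sqrt\delta/3-e^{-\delta^2n/8}.$$

*Remark 1.* Thus $(1-\lambda)^2$ is the supremum of the values that can be guaranteed with probability tending to one, with or without a polynomial-time restriction. This is a worst case over $\Sigma$. Particular spectra allow more, as in [7].

*Remark 2.* Deflation, as in [4], gives further components. Our proofs are deterministic on the events (4), (6) and (9), and every orthogonal projection of the sample inherits these events. We may therefore compute $w_j$ from the data projected orthogonally to $w_1,\dots,w_{j-1}$. By interlacing, $\sigma(w_j)^2$ is at least $(1-\delta)(1-\lambda)^2$ times the $j$th eigenvalue of $\Sigma$, simultaneously for all $j$.

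## IV. The Proportional Regime

Suppose now that $z_i=Ax_i+\xi_i$, where $A\in\mathbb R^{m\times d}$ is unknown, and $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,I_m)$ are independent. In this model a local search can replace the high moments of Algorithm 1.

Fix $q\in(0,1]$ and $L\ge1$. For unit vectors $w,v$, put
$$\rho=w^\top v,\qquad r=\sqrt{\rho^2+q^2},\qquad h=\frac{\rho w+q^2v}{r}, \tag{1}$$
and define the test function
$$K_{w,v}(y)=\min\left\{\operatorname{arcosh}\max\left(\frac{|h^\top y|}{|w^\top y|},1\right),\ L\right\}. \tag{2}$$
Its value is $L$ if only the denominator vanishes, and $0$ if the numerator vanishes too.

Given scores $f\ge0$ with $E_\omega f>0$, the operation $\mathrm{Remove}(f)$ multiplies each $\omega_i$ by $1-f(y_i)/\max_{j:\omega_j>0}f(y_j)$. Each call sets a positive weight to zero, so there are at most $n$ calls. If the authentic points contribute at most a fraction $p$ of $E_\omega f$ at every call, they lose mass at most $p$ in total.

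The constants $q,L,\eta,D$ are chosen in Section V.

> **Algorithm 2: Local Log-PCA**
>
> **Input:** $y_1,\dots,y_n$, $\lambda$, $\delta$, $d$. **Output:** a unit vector $w$.
>
> 1. Set $\omega_i=\mathbf 1\{y_i\neq0\}$. Choose a unit vector $w$ with $|w^\top y_i|\ge3^{-n}\|y_i\|$ for all $i$.
> 2. Set $U_0=\operatorname{span}(w)$. For $j=0,\dots,\lceil1/\eta\rceil$, do the following.
>    - (a) Let $\mathcal K_j$ consist of the constant $1$ and the functions $K_{w,v}$, for $v$ in an $\eta$-net of the unit sphere of $U_j$.
>    - (b) If some $K_{w,v}\in\mathcal K_j$ has $E_\omega K_{w,v}>q+\eta$, move $w$ along the great circle through $v$ so that $E_\omega\log|w^\top y|$ increases by at least $\eta/2$. Restart step 2.
>    - (c) For $K\in\mathcal K_j$, put $C_K=E_\omega[Kyy^\top]$ and $\kappa_K=E_\omega K+\eta$. If some $C_K$ has $D$ eigenvalues $\mu_1,\dots,\mu_D>\kappa_K$, with orthonormal eigenvectors $e_a$, set $Q=\sum_a\sqrt{\kappa_K/\mu_a}\,e_ae_a^\top$. Call $\mathrm{Remove}(f)$ with $f(y)=K(y)\,[\|Qy\|^2/D-1]^+$, and restart step 2.
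>    - (d) Obtain $U_{j+1}$ by adjoining to $U_j$, for every $K\in\mathcal K_j$, the eigenvectors of $C_K$ with eigenvalue above $\kappa_K$.
> 3. Output $w$.

**Theorem 4 (Linearly Many Samples).** *For all $\lambda,\delta\in(0,1)$ and $d$ there is $C=C(\lambda,\delta,d)$ such that the following holds for every $A$. If $n\ge Cm$, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies $\mathrm{E.V.}(w)\ge(1-\delta)(1-\lambda)^2$. The running time is $Cn^{O(1)}$, with a universal exponent.*

*Remark 3.* Theorem 3 already applies to this model. For $d=1$ and $\sigma_1=\|A\|$, the criterion of [1] equals $\mathrm{E.V.}-(1-\mathrm{E.V.})/\sigma_1^2$. With $\delta$ small, Theorem 4 keeps it bounded away from zero whenever
$$\lambda<1-(1+\sigma_1^2)^{-1/2}.$$
This range extends past $1/2$ when $\sigma_1^2>3$. The $50\%$ ceiling stated in [1] therefore does not apply to positive expressed variance.

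## V. Proof of the Main Results

The proof has four steps.

1. A direction that no move improves has expressed variance close to $\alpha^2$ or larger. This gives Theorem 1.
2. Algorithm 1 retains almost all authentic samples and almost maximizes its objective. This gives Theorem 2.
3. If Algorithm 2 misses part of the signal, the authentic points count for correspondingly more in its tests. This gives Theorem 4.
4. One contaminated distribution is compatible with a whole circle of principal components. This gives Theorem 3.

### A. Step 1a

Throughout, $w,v$ are unit vectors and $h$ is given by (1).

**Lemma 1.** *Let $B\succeq0$ satisfy $v^\top Bv=\ell$ and $v^\top Bw=\ell\rho$. With $\|u\|_B^2=u^\top Bu$,*
$$\tfrac12\left(\|h+w\|_B+\|h-w\|_B\right)=\sqrt{\|w\|_B^2+q^2\ell}.$$

*Proof.* We have $r(h\pm w)=(\rho\pm r)w+q^2v$ and $2\rho(\rho\pm r)+q^2=(\rho\pm r)^2$. Hence
$$r^2\|h\pm w\|_B^2=(\rho\pm r)^2\left(\|w\|_B^2+q^2\ell\right).$$
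Finally, $|\rho+r|+|\rho-r|=2r$. ∎

For $\zeta\in\mathbb C$, write $\zeta=(J+1/J)/2$ with $|J|\ge1$, and put $g(\zeta)=\log|J|\ge0$. The factorization
$$\zeta+\cos\theta=\frac{(J+e^{i\theta})(J+e^{-i\theta})}{2J}$$
gives the classical formulas
$$\cosh g(\zeta)=\frac{|\zeta+1|+|\zeta-1|}{2},\qquad \frac1{2\pi}\int_0^{2\pi}\log|\zeta+\cos\theta|\,d\theta=g(\zeta)-\log2. \tag{3}$$
In particular, $K_{w,v}(y)=\min\{g(h^\top y/w^\top y),L\}$ whenever $w^\top y\ne0$.

**Lemma 2.** *If $|\nu|\le1$ and $F_\nu(w)>-\infty$, then some unit vector $u\in\operatorname{span}(w,v)$ satisfies*
$$F_\nu(u)-F_\nu(w)\ge\int K_{w,v}\,d\nu-q .$$

*Proof.* Let $u_\theta=h+w\cos\theta$, with $\theta$ uniform. By (3), for $\nu$-almost every $y$,
$$\mathbb E_\theta\log|u_\theta^\top y|=\log|w^\top y|+g(h^\top y/w^\top y)-\log2 .$$
Choose $\zeta\in\mathbb C$ with real part $h^\top w$ and modulus $\|h\|$. Then $\|h+cw\|=|\zeta+c|$ for all real $c$. Lemma 1 with $B=I$ gives $g(\zeta)=\operatorname{arsinh}q>0$. Thus $u_\theta\neq0$, and
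$$\mathbb E_\theta\log\|u_\theta\|=\operatorname{arsinh}q-\log2 .$$
Subtracting and integrating,
$$\mathbb E_\theta F_\nu(u_\theta)-F_\nu(w)=\int g(h^\top y/w^\top y)\,d\nu-|\nu|\operatorname{arsinh}q .$$
The right side is at least $\int K_{w,v}\,d\nu-q$. ∎

### B. Step 1b

Define the increasing function
$$\Phi(x)=-\log\left(e^{-\operatorname{arsinh}(qx)}+e^{-L}\right),\qquad 0\le x\le\infty .$$

**Lemma 3.** *Let $U$ be a subspace containing $w$. Let $v$ maximize $\sigma$ on the unit sphere of $U$, with $\sigma(v)>0$. For $z\sim N(0,\Sigma)$,*
$$\mathbb EK_{w,v}(z)\ge\Phi\big(\sigma(v)/\sigma(w)\big).$$

*Proof.* If $\sigma(w)=0$, then $K_{w,v}(z)=L=\Phi(\infty)$ almost surely.

Otherwise write $h^\top z=a\,w^\top z+b\,\sigma(w)G$, with $b\ge0$ and $G$ independent of $w^\top z$. The ratio $h^\top z/w^\top z$ is Cauchy with center $a$ and scale $b$. Its law is the harmonic measure of the upper half-plane at $\zeta=a+ib$, or the point mass at $a$ if $b=0$.

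We have $|\zeta\pm1|=\sigma(h\pm w)/\sigma(w)$. Since $v$ is an eigenvector of $P_U\Sigma P_U$, Lemma 1 applies with $B=\Sigma$. It gives
$$g(\zeta)=\operatorname{arsinh}\big(q\,\sigma(v)/\sigma(w)\big).$$

On the upper half-plane, $J$ is holomorphic, extends continuously to the boundary, and satisfies $\operatorname{Im}(1/J)\le0$. Therefore $H=-\log|1/J-ie^{-L}|$ is bounded, harmonic and continuous up to the boundary, and $H\le\min(g,L)$. By the Poisson formula,
$$\mathbb EK_{w,v}(z)\ge H(\zeta)\ge-\log\left(e^{-g(\zeta)}+e^{-L}\right).\qquad∎$$

### C. Step 1c

Let $\mathcal C$ be the class of Boolean combinations of at most six affine half-spaces. Its VC dimension is $O(m)$. The VC inequality [18, Section 8.3] and bounded differences show that, with probability at least $1-\gamma$,
$$\sup_{S\in\mathcal C}\left|\hat E\mathbf 1_S-\Pr(z\in S)\right|\le\Delta, \tag{4}$$
with $\Delta$ as in Theorem 1.

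For $0\le a<L$, the set $\{K_{w,v}>a\}$ is $\{|h^\top y|>\cosh(a)|w^\top y|\}$, a combination of four half-spaces. Integrating (4) over level sets gives
$$|(\hat E-\mathbb E)K|\le L\Delta,\qquad \left|(\hat E-\mathbb E)\left[K\min\{(e^\top z)^2,M\}\right]\right|\le LM\Delta . \tag{5}$$
This holds simultaneously for all vectors $e$, all $M>0$, and $K=K_{w,v}$ or $K=1$.

*Proof of Theorem 1.* Let $v$ be a top eigenvector of $\Sigma$, and put $x=\sqrt\Lambda/\sigma(w)$. Apply Lemma 2 to $\nu=\frac1n\sum_{y_i\ne0}\delta_{y_i}$. Since $w$ is a maximizer and $K_{w,v}\ge0$, we get $\alpha\hat EK_{w,v}\le q$. Lemma 3 and (5) now give
$$\Phi(x)\le q/\alpha+L\Delta .$$
Take $L=\log(1/\Delta)$, $a=(L\Delta)^{1/3}$ and $q=\alpha a$. We may assume that $a$ is below a small universal constant, since otherwise the claim is trivial for large $C$. Then
$$e^{-\operatorname{arsinh}(qx)}\ge e^{-a-a^3}-a^3 .$$
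Hence $\alpha ax\le a+O(a^3)$, and $\mathrm{E.V.}(w)=x^{-2}\ge\alpha^2(1-O(a^2))$. ∎

### D. Step 1d

We now fix $q$ and $L$ for Theorems 2 and 4.

**Lemma 4.** *Given $\alpha$ and $\delta$, there are $q$, $L$ and $\epsilon>0$ such that, for all $\beta\in[\alpha,2]$,*
$$\beta\,\Phi(x)\le q+\epsilon\quad\Longrightarrow\quad x^{-2}\ge(1-\delta/2)\beta^2 .$$

*Proof.* Put $L=2\log(1/q)$ and $x_\beta=(1-\delta/2)^{-1/2}/\beta$. As $q\to0$, uniformly in $\beta$,
$$\beta\,\Phi(x_\beta)=(1-\delta/2)^{-1/2}q+O(q^2).$$
For small $q$ this exceeds $q+\epsilon$, where $\epsilon=\delta q/8$. The claim follows because $\Phi$ is increasing. ∎

In Steps 1d, 2 and 3, $o(1)$ denotes a quantity that tends to zero with $\eta$, at a rate depending only on $\alpha$ and $\delta$. We take $\eta$ sufficiently small, and $n/m$ large enough that (4) holds with $\Delta\le\eta$ and $\gamma=\delta/2$.

Write $K_{w,v}(y)=\chi(h^\top y,w^\top y)$. The function $\chi:\mathbb R^2\to[0,L]$ is homogeneous of degree zero and continuous away from the origin.

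**Lemma 5.** *Let $z$ have law $N(0,\Sigma)$, or be a uniformly chosen authentic sample. Suppose $\sigma(v)>0$, and put $X=(h^\top z,w^\top z)/\sigma(v)$. If $\mathbb E\|X-X'\|^2=O(\eta)$, then $\mathbb E|\chi(X)-\chi(X')|=o(1)$.*

*Proof.* Since $q^2v=rh-\rho w$, we have $\|X\|\ge q^2|v^\top z|/(2\sigma(v))$. In both cases $\Pr\{|v^\top z|\le a\sigma(v)\}\le a+\eta$. So, outside an event of probability $O(\eta^{1/8})$,
$$\|X\|\ge q^2\eta^{1/8}/2\qquad\text{and}\qquad\|X-X'\|\le\eta^{1/4}.$$
The angle between $X$ and $X'$ is then $o(1)$. The claim follows because $\chi$ is bounded and uniformly continuous on the unit circle. ∎

### E. Step 2a

We first show that the pieces of Algorithm 1 cover the authentic samples. The next lemma is a weak form of list-decodable mean estimation [8], [15]. The appendix includes a proof.

**Lemma 6.** *Suppose that $\alpha n$ of the vectors $X_1,\dots,X_n$ satisfy $\hat E\langle u,X-X_*\rangle^2\le4\|u\|^2$ for all $u$. In polynomial time one can compute $n$ vectors, one of which is within $R=R(\alpha)$ of $X_*$.*

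For fixed $k\geq2$ and $n\ge Cm^C$, with probability at least $1-\delta/2$,
$$\hat Ef^2\le2\,\mathbb Ef(z)^2\quad\text{for all polynomials $f$ of degree at most $k$.} \tag{6}$$
This is also checked in the appendix.

Comparing generating functions gives, for symmetric $\Gamma$ and $\Gamma'$,
$$\psi_l^\Gamma=\sum_{i\le l/2} c_{li}\operatorname{Sym}\left(\psi_{l-2i}^{\Gamma'}\otimes(\Gamma'-\Gamma)^{\otimes i}\right),\qquad c_{li}=\frac{l!}{2^ii!\,(l-2i)!}. \tag{7}$$
Since $\sqrt{(2i)!}\le2^ii!$, we have $c_{li}\sqrt{(l-2i)!}\le\sqrt{l!}\binom l{2i}$. Hence, for $a,b\ge0$,
$$\sum_ic_{li}\sqrt{(l-2i)!}\;a^{l-2i}b^{2i}\le\sqrt{l!}\,(a+b)^l. \tag{8}$$

**Lemma 7.** *Under (4) and (6), the pieces with $s_j\le2\Lambda$ together give mass at least $\alpha-\eta$ to the authentic samples.*

*Proof.* By (6), at least three quarters of these samples have $\|z_i\|^2\le8m\Lambda$. By (4), applied along a top eigenvector, at least half have $\|z_i\|^2\ge\Lambda/4$. Some sample has both properties, so one of the scales satisfies $\Lambda\le s\le2\Lambda$.

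For symmetric $B$, we have $\operatorname{Var}(z^\top Bz/s)\le2\|B\|_F^2$. By (6), Lemma 6 applies in the space of symmetric matrices with $X_*=\Sigma/s$. It returns a matrix $\Gamma$ with $\|\Gamma-\Sigma/s\|_F\le R$. In particular $\|\Gamma\|\le R+1$, so the pair $(s,\Gamma)$ is processed.

For a symmetric tensor $T$ of order $l$, the Wick isometry [19] gives
$$\mathbb E\langle T,\psi_l^{\Sigma/s}(z/\sqrt s)\rangle^2\le l!\,\|T\|_F^2 .$$
Contracting $T$ with $(\Sigma/s-\Gamma)^{\otimes i}$ multiplies its norm by at most $R^i$. Apply (7) with $\Gamma'=\Sigma/s$, the triangle inequality in $L^2$, (8) and (6). For $l\le k$, this gives
$$\left(\hat E\langle T,\psi_l^\Gamma(z/\sqrt s)\rangle^2\right)^{1/2}\le b_l\|T\|_F .$$
By Cauchy–Schwarz, *every* weight vector supported on the authentic samples satisfies the tensor constraints for $(s,\Gamma)$. The algorithm therefore cannot leave this pair while the unused authentic capacity has mass at least $\eta$. Every piece recorded up to that time has scale at most $s$. ∎

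### F. Step 2b

We next show that the search nearly maximizes $F_\nu$. We use the following form of the method of moments, proved in the appendix.

**Lemma 8.** *Fix $C_1,\epsilon_0>0$ and a continuous function $\varphi$ of at most linear growth. There are $k\ge2$ and $\epsilon_1>0$ with the following property. Suppose two measures $\pi,\pi'$ on $\mathbb R$ have $l$th moments that are at most $2C_1^l\sqrt{l!}$ in absolute value and differ by at most $\epsilon_1$, for $0\le l\le k$. Then $|\int\varphi\,d\pi-\int\varphi\,d\pi'|\le\epsilon_0$.*

**Lemma 9.** *For suitable constants $k$ and $\epsilon_2$, Algorithm 1 runs in polynomial time on every input, and its output satisfies $F_\nu(w)\ge\max F_\nu-\eta$.*

*Proof.* There are at most $1/\eta$ pieces. For a unit vector $w$, let $\pi_{j,w}$ put mass $\omega_{ji}/n$ at $w^\top y_i/\sqrt{s_j}$. Then
$$F_\nu(w)=\text{constant}+\sum_j\int\varphi\,d\pi_{j,w},\qquad\varphi(x)=\mathbb E\log|x+\sqrt\eta\,G| .$$
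The function $\varphi$ is continuous and grows logarithmically.

Since $\psi_l^0(y)=y^{\otimes l}$, formula (7) gives
$$\int x^l\,d\pi_{j,w}=\sum_ic_{li}\,(w^\top\Gamma_jw)^i\,\langle T_{j,l-2i},w^{\otimes(l-2i)}\rangle .$$
By (8), for $l\le k$ this is at most $2C_1^l\sqrt{l!}$ in absolute value, where $C_1=1+\sqrt R+\sqrt{R+1}$. The constant $C_1$ does not depend on $k$. We may therefore choose $k$ and $\epsilon_1$ by Lemma 8, with $\epsilon_0=\eta^2$.

Contracting one index of $T_{jl}$ with a unit vector orthogonal to $W$ leaves a tensor of norm at most $\epsilon_2$. Replacing $w$ by $P_Ww$ one index at a time gives
$$\left|\langle T_{jl},w^{\otimes l}-(P_Ww)^{\otimes l}\rangle\right|\le l\epsilon_2 .$$
If the signatures of $w$ and $w'$ are within $\epsilon_2$, it follows that
$$\left|\langle T_{jl},w^{\otimes l}-w'^{\otimes l}\rangle\right|\le l(2+b_l)\epsilon_2 .$$
For a sufficiently small constant $\epsilon_2$, the moments of $\pi_{j,w}$ and $\pi_{j,w'}$ up to order $k$ then differ by at most $\epsilon_1$. Summing over the pieces, $|F_\nu(w)-F_\nu(w')|\le\eta$.

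It remains to compute the net. We have $\dim W\le\eta^{-1}\sum_{l\le k}b_l^2/\epsilon_2^2$, so the signatures lie in a bounded box of bounded dimension. Cover this box by a bounded number of small cubes. The condition that a unit vector has its signature in a given cube consists of a bounded number of quadratic inequalities, one of which is $\|w\|^2\le1$.

Bienstock's theorem [17] applies to any fixed number of rational quadratic inequalities, one of them strictly convex. In time polynomial in the input length and in $\log(1/a)$, it either certifies infeasibility or returns a vector violating each inequality by at most $a$. Apply it to each cube, slightly enlarged to absorb rounding of the coefficients, and normalize the vectors returned. With small enough cubes and tolerance, this gives the net.

Finally, there are $O(n^2\log(2m))$ pairs, and each test in step 2 of the algorithm is a convex feasibility problem of polynomial size. ∎

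### G. Step 2c

*Proof of Theorem 2.* Let $v$ be a top eigenvector of $\Sigma$, and put $K=K_{w,v}$. Lemmas 2 and 9 give $\int K\,d\nu\le q+\eta$.

For a lower bound on this integral, choose an authentic point uniformly. Among the pieces with $s_j\le2\Lambda$, select piece $j$ with probability equal to that point's weight in it, and add $N(0,\eta s_jI)$ noise. With the remaining probability, add nothing.

By Lemma 7, the last case has probability at most $\eta/\alpha$. The noise has variance at most $2\eta\Lambda$ in every unit direction, and $\|h\|\le2$, so Lemma 5 applies. Using $K\ge0$, then (5) and Lemma 3, we obtain
$$\int K\,d\nu\ \ge\ \alpha\hat EK-o(1)\ \ge\ \alpha\,\Phi\big(\sqrt\Lambda/\sigma(w)\big)-o(1).$$
For small $\eta$, Lemma 4 with $\beta=\alpha$ completes the proof. ∎

### H. Step 3a

We turn to Algorithm 2.

**Lemma 10.** *Algorithm 2 can be implemented in time $C(\lambda,\delta,d)\,n^{O(1)}$.*

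*Proof.* For the initial vector, normalize $\sum_i\pm3^{-i}y_i/\|y_i\|$, omitting zero points. Choose each sign to agree with the component of the preceding partial sum along $y_i$. The final component along $y_i$ has magnitude at least $3^{-i}/2$, and the sum has norm at most $1/2$.

In step 2(b), Lemma 2 shows that the great circle contains an improvement larger than $\eta$. The points of positive weight have nonzero projection on $w$. The zeros of their projections cut the circle into at most $2n$ arcs, on each of which every absolute projection is a nonnegative concave function of the angle.

Divide each arc into $N=\lceil8/\eta\rceil$ equal parts. Move from the maximizer to the next division point in the direction of the farther endpoint. By concavity, each absolute projection retains a factor of at least $1-2/N$. Some division point therefore gives an improvement of at least $\eta/2$.

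The potential $E_\omega\log(|w^\top y|/\|y\|)$ is nonpositive and starts at no less than $-n\log3$. Removals cannot decrease it. So there are $O(n/\eta)$ moves and at most $n$ removals. The dimensions of the $U_j$ and the sizes of the $\mathcal K_j$ are bounded in terms of $D$ and $\eta$. ∎

For fixed $D$ and sufficiently large $n/m$, the appendix shows that, with probability at least $1-\delta/2$,
$$\sup_{\dim V=D}\hat E\left[\|P_V\xi\|^2/D-1\right]^+\le2/\sqrt D. \tag{9}$$
Choose $D$ so that $d(L+1)/D+2L/\sqrt D\le\eta^2$.

**Lemma 11.** *Under (9), the authentic samples lose mass at most $\eta$ to removals.*

*Proof.* At a removal, let $V$ be the range of $Q$. Then $QC_KQ=\kappa_KP_V$, so
$$E_\omega f\ge\operatorname{tr}(QC_KQ)/D-E_\omega K=\eta .$$
Let $\Pi$ project onto the range of $QA$, which has dimension at most $d$. Since $\|Q\|\le1$, an authentic sample satisfies
$$\|Qz\|^2\le\|\Pi Qz\|^2+\|P_V\xi\|^2 .$$
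Also $E_\omega[K\|\Pi Qy\|^2]\le d\kappa_K\le d(L+1)$. By (9), the authentic contribution to $E_\omega f$ is at most $\eta^2$. This is at most a fraction $\eta$ of the total. ∎

### I. Step 3b

*Proof of Theorem 4.* Consider the last pass through step 2 of the algorithm, and let $v$ be a top eigenvector of $\Sigma$. The numbers $\|P_{U_j}v\|^2$ are nondecreasing and lie in $[0,1]$. Fix $j$ such that
$$\|P_{U_{j+1}}v\|^2-\|P_{U_j}v\|^2\le\eta .$$
Put
$$c=\|v-P_{U_{j+1}}v\|,\qquad\tau=\frac1{1-(1-1/\Lambda)c^2}\ge1 .$$
We show that restricting to $U_j$ costs at most a factor of about $\tau$ in variance, but multiplies the effective authentic fraction by $\tau$.

Let $v_j$ maximize $\sigma$ on the unit sphere of $U_j$. Since $\Sigma\succeq I+(\Lambda-1)vv^\top$,
$$\sigma(v_j)^2\ge1+(\Lambda-1)(1-c^2-\eta)\ge\Lambda(1/\tau-\eta). \tag{10}$$

Next put $\tau'=\min(\tau,2/\alpha)$. We claim that
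$$E_\omega K\ge\alpha\tau'\,\mathbb EK(z)-o(1)\qquad\text{for all }K\in\mathcal K_j. \tag{11}$$
If $c=0$, this follows from (5) and Lemma 11. Otherwise let $e=(v-P_{U_{j+1}}v)/c$. Conditionally on $P_{e^\perp}z$, the variable $e^\top z$ is normal with variance
$$\frac1{e^\top\Sigma^{-1}e}\ge\frac1{1-(1-1/\Lambda)(e^\top v)^2}=\tau .$$
The value $K(z)$ is determined by $P_{e^\perp}z$, because $e\perp U_j$.

Shifting a centered normal variable, or increasing its variance, makes its absolute value stochastically larger. Hence, with $M=\eta^{-1/2}$,
$$\mathbb E\left[K\min\{(e^\top z)^2,M\}\right]\ge\mathbb EK\cdot\mathbb E\min\{\tau'G^2,M\}\ge\tau'\,\mathbb EK-o(1).$$
On the other hand, $e\perp U_{j+1}$ implies $e^\top C_Ke\le\kappa_K$. By (5) and Lemma 11,
$$E_\omega K+\eta\ \ge\ e^\top C_Ke\ \ge\ \alpha\,\mathbb E\left[K\min\{(e^\top z)^2,M\}\right]-2LM\eta .$$
This proves (11). Taking $K=1$ gives $\alpha\tau'\le1+o(1)<2$, so $\tau'=\tau$.

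Choose a net point $v'\in U_j$ within $\eta$ of $v_j$. The corresponding vectors $h$ lie in $U_j$ and differ by $O(\eta)$. Lemmas 3 and 5 give
$$\mathbb EK_{w,v'}\ge\Phi\big(\sigma(v_j)/\sigma(w)\big)-o(1).$$
No move was made in this pass, so $E_\omega K_{w,v'}\le q+\eta$. With (11), this yields
$$\alpha\tau\,\Phi\big(\sigma(v_j)/\sigma(w)\big)\le q+o(1).$$
Apply Lemma 4 with $\beta=\alpha\tau$, and then (10). For small $\eta$,
$$\sigma(w)^2\ge(1-\delta/2)\,\alpha^2\tau(1-\eta\tau)\Lambda\ge(1-\delta)\alpha^2\Lambda .\qquad∎$$

### J. Step 4

*Proof of Theorem 3.* Let $\beta=\sqrt{\alpha^2+\delta/2}$. We may assume $\beta<1$, and then $\beta-\alpha\ge\delta/4$. Fix a plane $V$, with unit vectors $v_\theta$ indexed by angle. Let $p_\theta$ and $p_*$ be the centered Gaussian densities with covariances
$$I+(\beta^{-2}-1)v_\theta v_\theta^\top\qquad\text{and}\qquad I+(\beta^{-2}-1)P_V .$$
Then
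$$\frac{\beta p_\theta(y)}{p_*(y)}=\exp\left(-\frac{1-\beta^2}2\left(\|P_Vy\|^2-(v_\theta^\top y)^2\right)\right)\le1 .$$

Given authentic samples from $p_\theta$, the adversary draws $N\sim\mathrm{Bin}(n,\beta)$. If $N\ge t$, it adds $N-t$ samples from $p_\theta$ and $n-N$ samples from $(p_*-\beta p_\theta)/(1-\beta)$. Otherwise it adds zeros. By Hoeffding's inequality, the law of the data is within $e^{-\delta^2n/8}$ of $p_*^{\otimes n}$ in total variation.

For any unit vector $w$ and uniform $\theta$,
$$\Pr\{(w^\top v_\theta)^2\le\delta/2\}\ge\frac2\pi\arcsin\sqrt{\delta/2}\ge\sqrt\delta/3 .$$
Under $p_*^{\otimes n}$, the law of the output does not depend on $\theta$. So this event has probability at least $\sqrt\delta/3$ for some fixed $\theta$. On the event,
$$\mathrm{E.V.}(w)=\beta^2+(1-\beta^2)(w^\top v_\theta)^2\le\alpha^2+\delta .$$
Subtracting the total variation error completes the proof. ∎

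## VI. Concluding Remarks

The optimal worst-case expressed variance of one direction is $(1-\lambda)^2$, and requiring polynomial time does not lower it. The algorithms are not practical as stated. The exponent in Theorem 2 depends on $\lambda$ and $\delta$, and the constant in Theorem 4 is very large.

Two questions remain open. For arbitrary covariance, Theorem 1 uses linearly many samples and Theorem 2 uses polynomial time, but we obtain both together only in the model of Section IV. For a subspace of a given dimension greater than one, Remark 2 provides a guarantee, but we have not determined the optimal curve.

## Appendix

### A. Proof of Lemma 6

Put $D_0=\lceil4/\alpha\rceil$ and start with unit weights. While $E_\omega XX^\top$ has $D_0$ eigenvalues $\mu_a>4D_0$, with orthonormal eigenvectors $e_a$, set $Q=\sum_a\mu_a^{-1/2}e_ae_a^\top$ and call $\mathrm{Remove}(\|QX\|^2)$. The total weighted score is $D_0$.

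If $\Pi$ projects onto the span of $QX_*$, then
$$\|QX\|^2\le\|\Pi QX\|^2+\|Q(X-X_*)\|^2 .$$
The authentic contribution to the score is thus at most $1+4\operatorname{tr}Q^2\le2$. So the authentic points lose mass at most $2/D_0\le\alpha/2$.

At termination, let $V$ be spanned by the eigenvectors with eigenvalue above $4D_0$. For a unit vector $u\perp V$, sum the inequality $\langle u,X_*\rangle^2\le2\langle u,X\rangle^2+2\langle u,X-X_*\rangle^2$ over the weighted authentic points. This gives
$$(\alpha/2)\langle u,X_*\rangle^2\le8D_0+8 .$$
Since $\dim V<D_0$, some authentic point has $\|P_V(X_i-X_*)\|^2\le4D_0$. The list $P_VX_1,\dots,P_VX_n$ therefore works, with $R^2=4D_0+16(D_0+1)/\alpha$. ∎

### B. Proof of Lemma 8

Suppose the lemma fails, and take counterexamples with $k\to\infty$ and $\epsilon_1\to0$. Their masses and second moments are bounded, so a subsequence of the pairs converges weakly.

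The bounds on even moments make each fixed power, and also $\varphi$, uniformly integrable along a tail of this subsequence. The two limits thus have the same moments, bounded by $2C_1^l\sqrt{l!}$. By Carleman's criterion they coincide. But their integrals of $\varphi$ differ by at least $\epsilon_0$, a contradiction. ∎

### C. The Events (6) and (9)

The polynomials of degree at most $k$ form a subspace of $L^2(N(0,\Sigma))$ of dimension $N\le(m+1)^k$. By hypercontractivity [19], each member of an orthonormal basis has fourth moment at most $9^k$. The empirical Gram matrix therefore has expected squared Frobenius distance at most $9^kN^2/t$ from the identity. By Markov's inequality, (6) fails with probability at most $9^kN^2/t$.

For (9), put $S_V=\|P_V\xi\|^2/D$ and write
$$[S_V-1]^+=(S_V-1)+[1-S_V]^+ .$$
Uniformly in $V$, we have $\hat ES_V\le\|\hat E\xi\xi^\top\|\le1+O_\delta(\sqrt{m/t})$ with probability at least $1-\delta/4$, by [18, Theorem 4.6.1].

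The sets $\{S_V<a\}$ are defined by one quadratic inequality in $Dm+1$ parameters, so they have VC dimension $O(Dm)$ [20]. Integrating the VC inequality over $0<a<1$ gives, with probability at least $1-\delta/4$,
$$\sup_V\hat E[1-S_V]^+\le\sqrt{2/D}+O_\delta\big(\sqrt{Dm/t}\big).$$
Here we used $\mathbb ES_V=1$ and $\operatorname{Var}S_V=2/D$. Adding the two bounds proves (9) once $t/m$ is sufficiently large. ∎
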